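# Optimal Regret for Online Auctions with Private Time Discounting Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

When an item loses quality over time and every buyer discounts it in her own way, past bids describe a market that no longer exists. We determine what this costs the seller in the valuation model of Mao, Zheng, Wu and Chen. We consider truthful online auctions with observed bids, and compete against the optimal price of each slot. Standard tracking methods lose $\tilde O(T^{2/3})$ over $T$ slots. We design a mechanism that loses only $\tilde O(\sqrt T)$, as if there were no discounting, whenever each valuation is an analytic function of time or of an observed quality. This covers private exponential and hyperbolic discounting at arbitrary rates, allows any bounded valuation distribution, and extends to Myerson's optimal auction. The same rate is attainable when the quality is hidden but all buyers discount alike. In contrast, hidden quality together with private exponential rates forces regret $T^{2/3-o(1)}$, even if the seller knows the joint distribution of valuations and rates.

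## 1 Introduction

Data, software and advertising space lose value as they age. Mao *et al.* [2018] proposed a model of such markets in which buyer $i$ values the item at $v_i\,d_i(g(t))$. Here $v_i$ is her original valuation, $g(t)$ is the decaying quality of the item, and $d_i$ is her private response to that decay. They proved a competitive ratio for a bandit mechanism, assuming that original valuations are concentrated and that discounting functions agree within a factor $\eta$. Their work leaves a basic question open: how much harder does unknown discounting make it to learn prices, and which part of the model is responsible?

In this paper, we answer the question for the online auctions of [Bar-Yossef *et al.*, 2002; Blum *et al.*, 2004], where the seller commits to a price and then observes a bid. Without discounting, the optimal regret is of order $\sqrt T$ up to logarithmic factors. With discounting, tracking the best price gives $\tilde O(T^{2/3})$. We know of no earlier bound with a smaller exponent for arbitrary valuation distributions. Improving it raises three challenges.

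The first challenge is that smooth buyers do not make a smooth market. If valuations are $ve^{-\lambda t}$, the demand at price $p$ is $\Pr[\ln(v/p)/\lambda\ge t]$. This can be an arbitrary tail function of $t$, so results for smoothly changing rewards do not apply.

The second challenge is that each buyer reveals only one point of her valuation curve. The seller cannot correct an old bid for its age, because the rate at which that bid would have decayed is never observed.

The third challenge is that the quality may be hidden, and must then be inferred from the same bids.

We meet the first two challenges by splitting the demand at a price into contributions from buyers at distance about $1,\frac12,\frac14,\dots$ *below* that price. The contribution at distance $\sigma$ is smooth only over a $\sigma$ fraction of the horizon, so few bids are available to extrapolate it. However, few buyers can lie just below a good price, and so this contribution has variance about $\sigma$. The two effects cancel at every scale. The third challenge can be met when buyers discount alike, and we prove that in general it cannot be met otherwise.

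Our contributions are as follows.

- First, we design Multiscale-Extrapolation, a polynomial-time mechanism with regret $\tilde O(\sqrt T)$ for private analytic discounting (Theorem 3.3 and Corollary 3.4). With several buyers per slot, it competes with the optimal auction of each slot (Theorem 3.9).
- Second, we prove that hidden quality and private rates together force regret $T^{2/3-o(1)}$ for every $\eta>1$ (Theorem 4.2). For $\eta=1$ the regret is $\tilde O(\sqrt T)$ (Theorem 3.2).
- Finally, we obtain every exponent in Table 1 with matching upper and lower bounds.

| Discounting functions | Quality observed | Quality hidden |
|---|---|---|
| Identical | $1/2$ | $1/2$ |
| Private, analytic | $1/2$ | $2/3$ |
| Private, $k$-smooth | $(k+1)/(2k+1)$ | $2/3$ |
| Private, arbitrary | $2/3$ | $2/3$ |

Table 1: An entry $a$ means that the minimax regret is $T^{a+o(1)}$.

## 2 Preliminaries

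In this section, we define the auction model and record a standard tool.

A seller with unlimited supply meets one buyer in each slot $t\in\{1,\dots,T\}$, where $T\ge8$. The quality $g(t)\in[0,1]$ is an arbitrary non-increasing sequence fixed in advance. We work with the *wear* $s_t=1-g(t)$.

Buyer $t$ has an original valuation $v_t\in[0,1]$ and a non-increasing discounting function $d_t:[0,1]\to[0,1]$. Her *valuation curve* is $u_t(s)=v_td_t(s)$. The curves are independent copies of a random curve $u$, whose unknown law is the *population*. Atoms and dependence between $v_t$ and $d_t$ are allowed.

In slot $t$ the seller commits to a price $p_t$. The buyer then bids, and buys at price $p_t$ if her bid is at least $p_t$. Bidding $b_t=u_t(s_t)$ is a dominant strategy, and we assume she does so. The quality is *observed* if the seller sees $s_t$ before choosing $p_t$, and *hidden* if he sees only past bids.

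Define the demand, and the optimal profit at production cost $c\in[0,1]$, by
$$D_t(p)=\Pr[b_t\ge p],\qquad \Pi_t(c)=\max_{c\le p\le1}(p-c)D_t(p).$$
Positive costs are needed only in Section 3.4. For $c\le p\le 1$ and $r\ge0$,
$$(p-c)D_t(p-r)\le\Pi_t(c)+r.\tag{1}$$
The *regret* against the *ex ante* optimal prices is
$$\sum_{t=1}^T\big(\Pi_t(0)-\mathbb E[p_tD_t(p_t)]\big).$$

For $L\ge4$, we call the population

- *identical* if all buyers share one unknown discounting function;
- *$L$-analytic* if every curve extends holomorphically to the points within distance $1/L$ of $[0,1]$, with $|u'|\le L$ there;
- *$k$-smooth* if every curve satisfies $|u^{(m)}|\le L$ on $[0,1]$ for $1\le m\le k$.

Table 1 refers to fixed $L$ and $k$. The notation $\tilde O$ hides powers of $\ln T$.

Apart from normalization and the absence of a valuation floor, this setting differs from [Mao *et al.*, 2018] in two ways. First, their seller sees only acceptances. With that feedback, regret of order $T^{2/3}$ is unavoidable even without discounting [Kleinberg and Leighton, 2003]. Our upper bounds need bids, while our lower bounds hold for both kinds of feedback. Second, our discounting functions are random, and the benchmark knows their law but not their realizations. The two benchmarks agree for identical populations.

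Our tool combines the Prod update on excess rewards [Gaillard *et al.*, 2014] with weight sharing [Herbster and Warmuth, 1998]. Let $N$ experts receive rewards $G_{t,i}\in[0,1]$. Starting from uniform weights, and with a rate $\alpha\in(0,\frac12]$, set
$$x_{t,i}=G_{t,i}-\sum_{j}q_{t,j}G_{t,j},\qquad q_{t+1,i}=\Big(1-\frac1T\Big)q_{t,i}(1+\alpha x_{t,i})+\frac1{NT}.\tag{2}$$

**Lemma 2.1.** *For every expert $i$ and every interval $S$ of slots,*
$$\sum_{t\in S}x_{t,i}\le\frac{2\ln(NT)}\alpha+\alpha\sum_{t\in S}x_{t,i}^2.$$

*Proof.* Each $q_t$ is a probability vector with entries at least $1/(NT)$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-\frac12$, we have $\ln(q_{t+1,i}/q_{t,i})\ge\alpha x_{t,i}-\alpha^2x_{t,i}^2-2/T$. Sum over $S$ and use $2\le\ln(NT)$. □

## 3 Online Pricing Mechanism Design

In this section, we first treat identical discounting, then private discounting, and finally competing buyers. The baseline is the following consequence of standard tracking.

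**Proposition 3.1.** *For arbitrary populations and hidden quality, regret $O(T^{2/3}\ln T)$ is attainable.*

*Proof.* Let $K=\lceil T^{1/3}\rceil$. Sample from the prices $0,\frac1K,\dots,1$ using (2) with $\alpha=\frac12T^{-1/3}$. Both $D_t(p)$ and $\Pi_t(0)$ are non-increasing in $t$. Hence the horizon splits into at most $K+1$ intervals, on each of which $\Pi_t(0)$ varies by at most $1/K$. The optimal price of the last slot of an interval, rounded down, loses at most $2/K$ in each slot of that interval. By Lemma 2.1 the regret is at most $2T/K+O(K\ln T)/\alpha+\alpha T$. □

### 3.1 A Simple Case: Identical Discounting Functions

If all buyers share the function $d$, then the prices $d(s_t)p^*$ are optimal, where $p^*$ is an optimal price for the original valuations. It therefore suffices to compete with non-increasing price schedules. We adapt the one-sided chaining idea that Han *et al.* [2020] developed for first-price bidding.

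Let $K$ be the largest power of two not exceeding $\sqrt T$. Form the binary tree of dyadic subintervals of $[0,1)$ down to width $1/K$, and identify each leaf with its left endpoint. An inner node of width $r$ runs (2) on its two children, with $\alpha=1/(r\sqrt T)\le\frac12$.

**Algorithm 1: DescendOnTree**

```
for t ← 1 to T do
    Walk from the root to a leaf, sampling children by their weights;
    Use the price of that leaf and observe the bid b_t;
    Give every leaf p the reward p·1{b_t ≥ p};
    Give every inner node the weighted average reward of its children;
    Update the weights at every inner node by (2);
```

**Theorem 3.2.** *On every bid sequence, the expected revenue of DescendOnTree is at least that of the best non-increasing price schedule minus $O(\sqrt T\ln^2T)$. In particular, its regret is $\tilde O(\sqrt T)$ for identical populations and hidden quality.*

*Proof.* Raising a price by at most $r$ raises the revenue by at most $r$. So at a node of width $r$, the reward of the right child exceeds that of the left child by at most $r$.

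The excess reward of the right child thus satisfies $x\le r$, which gives $x^2\le|x|\le2r-x$. That of the left child satisfies $x\ge-r$, which gives $x^2\le2r+x$. For either child and any interval $S$, Lemma 2.1 and $\alpha\le\frac12$ yield
$$\sum_{t\in S}x_t\le\frac{4\ln(2T)}\alpha+4\alpha r|S|=4r\sqrt T\ln(2T)+\frac{4|S|}{\sqrt T}.$$

Round the schedule down to leaves, losing at most $T/K\le2\sqrt T$. In each slot, its reward minus that of the root is the sum of the excess rewards along the path to its leaf. The schedule occupies each node during an interval of slots, and the $2/r$ intervals of the nodes of width $r/2$ partition the horizon. Each of the $O(\ln T)$ levels therefore contributes $O(\sqrt T\ln T)$. □

### 3.2 General Case: Private Discounting Functions

With private discounting, the optimal price need not decrease, and it can jump back and forth many times. Our mechanism instead predicts the current demand. It uses the following parameters.

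- For $L$-analytic populations, $k=\lceil\log_2T\rceil$, $\zeta=1/L$ and $\beta=1/T$.
- For $k$-smooth populations, $\zeta=T^{-1/(2k+1)}/L$ and $\beta=T^{-k/(2k+1)}$.

We assume $\zeta T\ge1$, since our bounds are otherwise trivial. Put
$$\Lambda=\ln T,\qquad\sigma_j=2^{-j},\qquad J=\lceil\tfrac12\log_2(\zeta T)\rceil.$$
Then $\sigma_J\ge1/T$. Let $\mathcal P$ be the set of multiples of $\sigma_J$ in $[0,1]$.

**Splitting the demand.** Let $\operatorname{sig}(y)=1/(1+e^{-y})$. For $p\in\mathcal P$ and $0\le j\le J$, define the soft step
$$\phi_{j,p}(b)=\operatorname{sig}\Big(\Lambda+\frac{b-p}{\sigma_j}\Big).$$
It is at least $1-1/T$ for $b\ge p$, and at most $1/T$ for $b\le p-2\Lambda\sigma_j$. The shift by $\Lambda$ places the transition below $p$. The smoothed demand $\tilde D_t(p)=\mathbb E\,\phi_{J,p}(b_t)$ satisfies
$$D_t(p)-1/T\le\tilde D_t(p)\le D_t(p-2\Lambda\sigma_J)+1/T.\tag{3}$$
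Set $\psi_{0,p}=\phi_{0,p}$ and $\psi_{j,p}=\phi_{j,p}-\phi_{j-1,p}$ for $j\geq1$. Then $\tilde D_t(p)=\sum_j\mathbb E\,\psi_{j,p}(b_t)$.

**Extrapolating one scale.** At scale $j$, cut the wear range $[0,1]$ into $\lceil1/(\zeta\sigma_j)\rceil$ equal *windows*. Let $z(s)\in[-1,1]$ be the affinely rescaled position of $s$ in its window. Put $f(s)=(1,z,\dots,z^{k-1})^\top$ and $f_t=f(s_t)$.

Each window stores its past slots in *layers* numbered $1,2,\dots$, all initially empty. A layer $\mathcal L$ has the matrix
$$V_{\mathcal L}=T^{-2}I+\sum_{i\in\mathcal L}f_if_i^\top,$$
and it *covers* slot $t$ if $f_t^\top V_{\mathcal L}^{-1}f_t\le1$. An empty layer covers nothing.

Let $m=m_{t,j}$ be the number of the first layer in the window of $s_t$ that does not cover $t$. If $m=1$, set $\hat\psi_{t,j,p}=0$. Otherwise, average the predictions of the first $m-1$ layers:
$$\hat\psi_{t,j,p}=\frac1{m-1}\sum_{\mathcal L}\sum_{i\in\mathcal L}\big(f_t^\top V_{\mathcal L}^{-1}f_i\big)\,\psi_{j,p}(b_i).\tag{4}$$
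The predicted demand is $\hat D_t(p)=\sum_j\hat\psi_{t,j,p}$.

**Algorithm 2: Multiscale-Extrapolation**

```
for t ← 1 to T do
    Observe s_t and compute m_{t,j} for j = 0, ..., J;
    Compute D̂_t(p) for every p in P by (4);
    p̂ ← arg max_{p in P} p·D̂_t(p);
    Use the price max{0, p̂ − 2Λσ_J} and observe the bid b_t;
    for j ← 0 to J do
        Add slot t to layer m_{t,j} of its window at scale j;
```

The running time is polynomial in $T$.

**Theorem 3.3.** *With observed quality, Multiscale-Extrapolation has regret $\tilde O(\sqrt{LT})$ for every $L$-analytic population. It has regret $\tilde O(T^{(k+1)/(2k+1)})$ for every $k$-smooth population, with a constant depending on $k$ and $L$.*

When valuations decay regularly in time, the quality need not be observed, because a function of time can serve as the wear.

**Corollary 3.4.** *Suppose buyer $t$ has valuation $v_t\int e^{-\lambda t}\mu_t(d\lambda)$, where $v_t\in[0,1]$, $\mu_t$ is a probability measure on $[0,\infty)$, and the pairs $(v_t,\mu_t)$ are i.i.d. Then a mechanism that knows only $T$ has regret $\tilde O(\sqrt T)$.*

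This includes the discounts $e^{-at}$ and $1/(1+at)$, with no bound on the private rates $a\geq 0$.

*Proof.* Take $s_t=\ln t/\ln T$ and $u(s)=v\int\exp(-\lambda T^s)\mu(d\lambda)$. In the strip $|\operatorname{Im}s|<\pi/(2\ln T)$ we have $\operatorname{Re}T^s>0$, so $u$ is holomorphic and $|u|\le1$. By Cauchy's estimate the population is $L$-analytic with $L=2\ln T$. Apply Theorem 3.3. □

### 3.3 Theoretical Analysis of Multiscale-Extrapolation

We establish three properties, which we call *low variance*, *deep coverage* and *small bias*, and then combine them. Implied constants are absolute in the analytic case, and depend on $k$ and $L$ in the smooth case. For $c\le p$ in $\mathcal P$, define the *shortfall*
$$\Gamma_{t,c}(p)=\max\{0,\ \Pi_t(c)-(p-c)\tilde D_t(p)\}.$$

#### Low Variance

The first property says that a fine scale can be noisy only at a bad price. It replaces any assumption on the density of valuations.

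**Lemma 3.5.** *If $s$ and $s_t$ lie in the same window at scale $j$, then*
$$(p-c)\,\mathbb E\big[\psi_{j,p}(u(s))^2\big]=O\big(\Gamma_{t,c}(p)+\Lambda\sigma_j\big).$$

*Proof.* The case $j=0$ is trivial, so let $j\ge1$ and omit the subscript $p$. Put $b=u(s_t)$, $b'=u(s)$ and $r=(4\Lambda+1)\sigma_j$. Since $\zeta\le1/L$, we have $|b-b'|\le\sigma_j$. We claim that
$$|\psi_j(b')|\le e\big(\mathbf 1\{b\ge p-r\}-\phi_J(b)+2/T\big).\tag{5}$$

If $b<p-r$, then $\phi_j(b')$, $\phi_{j-1}(b')$ and $\phi_J(b)$ all lie in $[0,1/T]$, and (5) holds.

Suppose $b\ge p-r$. Because $\ln(1-\operatorname{sig})$ is 1-Lipschitz,
$$|\psi_j(b')|\le\max_{i\in\{j-1,j\}}(1-\phi_i(b'))\le e\max_{i\in\{j-1,j\}}(1-\phi_i(b)).$$
For $b\le p$ we have $1-\phi_i(b)\le1-\phi_J(b)$. For $b>p$ we have $1-\phi_i(b)\le1/T$. This proves (5).

Since $|\psi_j|\le1$, taking expectations gives $\mathbb E\,\psi_j(b')^2\le e(D_t(p-r)-\tilde D_t(p)+2/T)$. Multiply by $p-c$ and apply (1). □

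#### Deep Coverage

The second property says that most slots are covered by many layers, however irregularly the quality moves.

**Lemma 3.6.** *Every layer holds at most $W=4k\log_2T$ slots, and*
$$\sum_t\frac1{m_{t,j}}=O\Big(\frac{\Lambda^3}{\zeta\sigma_j}\Big).$$

*Proof.* Adding slot $t$ to a layer multiplies its determinant by $1+f_t^\top V^{-1}f_t>2$. The determinant starts at $T^{-2k}$. It never exceeds $T^{2k}$, because all diagonal entries are at most $T+1$. This proves the first claim.

Consequently, in one window, at most $W$ slots have any given value of $m_{t,j}$. The window contributes at most $W(1+\ln T)$ to the sum, and there are at most $2/(\zeta\sigma_j)$ windows. □

#### Small Bias

The third property says that (4) is nearly unbiased and gives little weight to any one bid.

**Lemma 3.7.** *Let $m=m_{t,j}\ge2$. Then $\hat\psi_{t,j,p}=\sum_{i<t}w_i\psi_{j,p}(b_i)$, with deterministic weights satisfying $|w_i|\le2/m$ and $\sum_iw_i^2\le2/m$. Moreover,*
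$$\big|\mathbb E\,\hat\psi_{t,j,p}-\mathbb E\,\psi_{j,p}(b_t)\big|=O(\Lambda\beta).$$

*Proof.* We first show that on the window of $s_t$,
$$\mathbb E\,\psi_{j,p}(u(s))=\theta^\top f(s)+O(\beta)\quad\text{for some }\theta\text{ with }\|\theta\|=O(1).\tag{6}$$
It suffices to prove this for each curve and then take expectations. Let $\bar s$ be the center of the window.

In the analytic case, consider the disc $|s-\bar s|<\sigma_j/L$, whose radius is at least twice the half-length of the window. On this disc $|\operatorname{Im}u(s)|\le\sigma_j$. Also, $|\operatorname{sig}(y)|\le1$ whenever $|\operatorname{Im}y|\le1$, since then $\operatorname{Re}e^{-y}>0$. Thus $\psi_{j,p}\circ u$ is holomorphic and bounded by 2 on the disc. Its Taylor coefficient of $z^i$ is at most $2^{1-i}$ in absolute value, and truncating at degree $k-1$ gives (6).

In the smooth case, the chain rule bounds the $i$-th derivative of $\psi_{j,p}\circ u$ by $O(\sigma_j^{-i})$ for $i\le k$. Taylor's theorem gives (6), with remainder $O(\zeta^k)=O(\beta)$.

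Now take a layer that covers $t$, with matrix $V$. Put $a_i=f_t^\top V^{-1}f_i$ and $y=T^{-2}V^{-1}f_t$. Then
$$f_t=\sum_ia_if_i+y,\qquad\sum_ia_i^2+T^2\|y\|^2=f_t^\top V^{-1}f_t\le1.$$
Hence $\|y\|\le1/T$ and $\sum_i|a_i|\le\sqrt W=O(\Lambda)$. By (6), the prediction of this layer has bias $O(\Lambda\beta)$.

The layers are disjoint and depend only on the wear sequence, and $w_i=a_i/(m-1)$. All the claims follow. □

#### Combining the Properties

For a sufficiently large constant $C$, define
$$\varepsilon_t=C\Lambda^2\bigg(\beta+\sigma_J+\sum_{j=0}^J\Big(\sqrt{\frac{\sigma_j}{m_{t,j}}}+\frac1{m_{t,j}}\Big)\bigg).$$
The seller can compute this number. By Cauchy–Schwarz and Lemma 3.6,
$$\sum_t\sqrt{\sigma_j/m_{t,j}}=\tilde O\big(\sqrt{T/\zeta}\big)$$
at every scale $j$. Both $T\sigma_J$ and $1/(\zeta\sigma_J)$ are $O(\sqrt{T/\zeta})$ as well. Therefore
$$\sum_t\varepsilon_t=\tilde O\big(\beta T+\sqrt{T/\zeta}\big).\tag{7}$$

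**Lemma 3.8.** *With probability at least $1-1/T$, the following holds for all $t$ and all $c\in\mathcal P$. If $\hat p$ maximizes $(p-c)\hat D_t(p)$ over $p\in\mathcal P\cap[c,1]$, then*
$$\Gamma_{t,c}(\hat p)\le\varepsilon_t\qquad\text{and}\qquad(\hat p-c)\,|\hat D_t(\hat p)-\tilde D_t(\hat p)|\le\varepsilon_t.$$

*Proof.* Given $t,j,p$, let $\nu$ be the supremum of $\mathbb E\,\psi_{j,p}(u(s))^2$ over the window of $s_t$. Apply Lemma 3.7, Bernstein's inequality, and a union bound over the $O(T^2)$ triples. With probability at least $1-1/T$, all triples satisfy
$$\big|\hat\psi_{t,j,p}-\mathbb E\,\psi_{j,p}(b_t)\big|=O\Big(\sqrt{\frac{\Lambda\nu}{m_{t,j}}}+\frac\Lambda{m_{t,j}}+\Lambda\beta\Big).$$
This is trivial when $m_{t,j}=1$.

Work on this event, fix $t$ and $c$, and write $\Gamma=\Gamma_{t,c}$. Multiply the last display by $p-c\le1$, and use $(p-c)^2\nu=O(\Gamma(p)+\Lambda\sigma_j)$ from Lemma 3.5. By the AM–GM inequality, the resulting term $O(\sqrt{\Lambda\Gamma(p)/m_{t,j}})$ is at most
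$$\frac{\Gamma(p)}{2(J+1)}+O\Big(\frac{\Lambda^2}{m_{t,j}}\Big).$$
Summing over $j$ gives, for large $C$ and all $p\ge c$ in $\mathcal P$,
$$(p-c)\,|\hat D_t(p)-\tilde D_t(p)|\le\tfrac12\Gamma(p)+\tfrac18\varepsilon_t.\tag{8}$$

Let $p^\circ$ be a price attaining $\Pi_t(c)$, rounded down to $\mathcal P$. By (3), $\Gamma(p^\circ)\le\sigma_J+1/T\le\varepsilon_t/8$. The optimality of $\hat p$, together with (8) at $\hat p$ and at $p^\circ$, gives
$$\Gamma(\hat p)\le\tfrac12\Gamma(\hat p)+\tfrac32\Gamma(p^\circ)+\tfrac14\varepsilon_t.$$
Hence $\Gamma(\hat p)\le\varepsilon_t$, and the second claim follows from (8). □

*Proof of Theorem 3.3.* Apply Lemma 3.8 with $c=0$. On its event, (3) gives
$$p_tD_t(p_t)\ge\hat p\,\tilde D_t(\hat p)-2\Lambda\sigma_J-1/T\ge\Pi_t(0)-2\varepsilon_t.$$
The complementary event adds at most 1 to the regret. Substituting the two choices of $\beta$ and $\zeta$ into (7) finishes the proof. □

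### 3.4 Extension: Competing Buyers

In advertising, several buyers bid for each item. Suppose that each slot has one item and $n$ independent buyers, with buyer $i$ drawn from her own population. The seller commits to a truthful auction in each slot and observes all bids. Regret is now measured against the optimal auction for the current distributions.

We use two published facts about independent valuations in $[0,1]$.

- [Myerson, 1981] Let $\varphi_i\le1$ be the ironed virtual value of buyer $i$. The optimal revenue is $\mathbb E\max\{0,\varphi_1,\dots,\varphi_n\}$. The optimal profit from buyer $i$ alone at cost $c$ is $\mathbb E\max\{0,\varphi_i-c\}$.
- [Devanur *et al.*, 2016] Every finitely supported product distribution has an optimal truthful auction, which rounds bids down to the supports, with the following property. Its expected revenue does not decrease when the marginals are replaced by stochastically dominating ones.

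**Theorem 3.9.** *If the quality is observed and all $n$ populations are $L$-analytic, regret $\tilde O(n\sqrt{LT})$ is attainable.*

*Proof.* Run the predictor separately for each population. Fix a slot and a population. For $c\in\mathcal P$, take $\hat p$ from Lemma 3.8 and set
$$\pi_c=\max\{0,\hat p-2\Lambda\sigma_J\},\qquad q_c=\hat D_t(\hat p)-\frac{2\varepsilon_t}{\hat p-c}.$$
Clip $q_c$ to $[0,1]$, and take $q_c=0$ if $\hat p=c$. On the event of Lemma 3.8, inequality (3) gives
$$q_c\le D_t(\pi_c),\qquad(\pi_c-c)q_c\ge\Pi_t(c)-5\varepsilon_t.$$

For $x>0$ let $\underline D(x)=\max\{q_c:\pi_c\ge x\}$, where an empty maximum is 0. This is the demand of a finitely supported distribution on $[0,1]$, and $\underline D\le D_t$. Its profit function is at least $\Pi_t-5\varepsilon_t$ on $\mathcal P$. Profit functions are 1-Lipschitz, so it is at least $\Pi_t-6\varepsilon_t$ on $[0,1]$.

In slot $t$, run the auction of the second fact for these $n$ distributions. It earns at least their optimal revenue.

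By the first fact, the optimal revenue of any product distribution equals $\mathbb E[c+\Pi(c)]$. Here $\Pi$ is the profit function of buyer $i$, and $c=\max\{0,\max_{j\ne i}\varphi_j\}$. Replacing the true marginals by their estimates one at a time therefore loses at most $6n\varepsilon_t$. Now apply (7). The failure events add at most $n$. □

## 4 Lower Bounds

In this section, we show that none of the exponents above can be improved.

We use the Hellinger distance, $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. Its square is subadditive over independent samples, and $H$ bounds the total variation distance. This gives the usual *testing bound*: if a fair coin selects one of two product distributions whose coordinates satisfy $\sum H^2\le\frac14$, then every guess of the coin errs with probability at least $\frac14$.

Both constructions start from one distribution. For $\kappa\in[0,1]$, let $Y$ have the tail function
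$$\Pr[Y\ge y]=\begin{cases}\min\{1,e^{-y}\},&y\le9,\\ \min\{e^{-9},(1+\kappa)e^{-y}\},&9<y\le13,\\ 0,&y>13.\end{cases}$$
Let $Z$ be independent of $Y$, with density $2\sin^2(\pi z)$ on $[0,1]$. Put $A=Y+Z\in[0,14]$. On $[1,9]$, both the tail function and the density of $A$ equal $e^{-a}\,\mathbb Ee^Z$.

Bids will have the form $e^{X-14}$. We measure money in units of $e^{-14}$, so that the *log-price* $x$ earns $e^x\Pr[X\ge x]$.

### 4.1 Observed Quality

**Theorem 4.1.** *Let $s_t=t/T$. Every mechanism has regret $\Omega(T^{(k+1)/(2k+1)})$ on some $k$-smooth population. Every mechanism has regret $\Omega(\sqrt T)$ on some population in which all buyers have $d(s)=e^{-s}$.*

*Proof.* Take $\kappa=0$, so that $e^a\Pr[A\ge a]$ is maximal throughout $[1,9]$. Fix two smooth functions:

- $\varphi$ is supported in $(1,9)$, is nonnegative on $[1,5]$ and nonpositive on $[5,9]$, and has extreme values $\pm1$.
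- $\omega$ takes values in $[0,1]$, is supported in $(0,1)$, and equals 1 on $[\frac14,\frac34]$.

Let $m=\lceil T^{1/(2k+1)}\rceil$ and $\epsilon=\epsilon_0m^{-k}$. For independent fair signs $\theta_i$, set
$$\xi(s)=\epsilon\sum_{i=0}^{m-1}\theta_i\,\omega(ms-i),\qquad X=A+\xi(s)\varphi(A)-s.$$
The first $k$ derivatives of $\xi$ are $O(\epsilon_0)$. So for a small constant $\epsilon_0$, the valuation curves are decreasing and $k$-smooth with $L=4$. Moreover, $a\mapsto a+\xi\varphi(a)$ is an increasing bijection that fixes 5 and every point outside $(1,9)$.

The log-price $a+\xi\varphi(a)-s$ earns $e^{-s}e^{\xi\varphi(a)}e^a\Pr[A\ge a]$. Thus, if $\xi(s)=\epsilon$, every log-price at least $5-s$ loses $\Omega(\epsilon)$. If $\xi(s)=-\epsilon$, every log-price at most $5-s$ does.

The density of $A$ is smooth and bounded below on $(1,9)$. Flipping $\theta_i$ therefore changes the laws of $O(T/m)$ bids, each by $H^2=O(\epsilon^2)$. The sum is $O(\epsilon_0^2)$, so the testing bound applies. Each of the $\Omega(T)$ slots with $|\xi(s_t)|=\epsilon$ then has expected regret $\Omega(\epsilon)$, which proves the first claim.

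For the second claim, use one fair sign and the constant function $\xi=\pm\epsilon_0/\sqrt T$. □

### 4.2 Hidden Quality

**Theorem 4.2.** *Fix $\eta\in(1,e]$ and $\gamma>0$. For all large $T$ there is a population of curves $u(s)=ve^{-\lambda s}$, with $\lambda\in[1,1+\ln\eta]$, that has the following property. With hidden quality, every mechanism has regret at least $T^{2/3-\gamma}$ on some quality sequence, even if it knows the population.*

These discounting functions agree within a factor $\eta$, as Mao *et al.* require. The curves are 4-analytic, and they are $k$-smooth with $L=4$ when $\eta$ is close to 1. Thus Theorem 4.2 completes Table 1.

We will keep two prices nearly tied at about $T^{1/3}$ wear levels, so that a tiny change of wear breaks each tie. This requires fine features in the bid distribution. Such features normally slide down as valuations decay, and their position reveals the wear. With private rates, we can build features that briefly stand still although every buyer is moving.

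Throughout, fix an integer $M\ge2$ and put $K=2M^2+3M+2$. Implied constants depend only on $M$ and $\eta$.

#### The Base Population

Let $\lambda$ be uniform on $[1,1+\ln\eta]$ and independent of $(Y,Z)$. At wear $s$, let $X=A-\lambda s$. Put $r(s)=\mathbb E\,e^{Z-\lambda s}$, so that $r$ and $-r'$ both take values in $[e^{-2},6]$. Conditioning on $Z$ and $\lambda$ shows the following.

- Log-prices $x\le7$ earn at most $r(s)$, with equality on $[1,7]$.
- All log-prices earn at most $(1+\kappa)r(s)$, with equality at $x=11$.

The laws of $X$ at wears $s$ and $s'$ are within Hellinger distance $O(|s-s'|)$. Indeed, given $Y$ and $\lambda$, they are translates of the law of $Z$, whose density has a Lipschitz square root.

#### Standing Packets

Let $\Xi$ be a nonzero smooth function supported in $(0,1)$, and let $\rho=\Xi^{(K)}$. For $w\in(0,1]$, let $y_w$ maximize $e^{wy}\rho(y)$, and set $\rho_w(y)=\rho(y+y_w)/\rho(y_w)$. Since $\rho(y_w)\ge e^{-1}\max\rho>0$, each derivative of $\rho_w$ is bounded uniformly in $w$. The function $\rho_w$ is supported in $[-1,1]$, and
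$$e^{wy}\rho_w(y)\le1,\quad\text{with equality at }y=0.\tag{9}$$

Choose a smooth function $\chi$ supported in $(1,1+\ln\eta)$, with $\int\chi=1$ and $\int\lambda^i\chi(\lambda)\,d\lambda=0$ for $1\le i<K$. It exists because monomials are linearly independent on any interval. Define
$$\Psi_w(z,y)=\int\chi(\lambda)\,\rho_w(y+\lambda z)\,d\lambda.$$

**Lemma 4.3.** *Uniformly in $y$ and $w$,*
$$\Psi_w(z,y)=\rho_w(y)+O(|z|^K)\qquad\text{and}\qquad\Psi_w(z,y)=O(|z|^{-K}).$$
*Both estimates remain true after differentiating once in $y$.*

*Proof.* For the first estimate, expand $\rho_w$ around $y$. The terms of orders $1,\dots,K-1$ vanish against $\chi$. For the second, write
$$\rho_w(y+\lambda z)=z^{-K}\,\partial_\lambda^K\,\Xi(y+y_w+\lambda z)/\rho(y_w)$$
and integrate by parts $K$ times. The same arguments apply to $\rho_w'$. □

Thus a packet stands still for small $|z|$ and has dispersed for large $|z|$. The wear will jump over the range in between.

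#### Proof of Theorem 4.2

*Step 1: nested intervals.* Put
$$Q=\lfloor T^{1/(3M^2+4M)}\rfloor,\quad B=Q^M,\quad\ell_j=(BQ^2)^{-j},\quad w_j=Q\ell_j,\quad\kappa=\frac{\kappa_0}{BQ},$$
where $\kappa_0>0$ is a small constant.

Build a tree of intervals of depth $M$ with root $[0,1]$. Cut each interval of level $j-1$ into $B$ equal cells, which have length $Qw_j$. Its children are the intervals of length $\ell_j$ centered in these cells. Write $c_I$ for the center of $I$.

Assign a target $U_I$ to each node. The root has target 0, and a leaf has target $\kappa r(c_I)$. Every other node has target $\kappa$ times the value of $r$ at its right endpoint. For $I$ at level $j\ge1$, put $h_I=U_I-U_{\text{parent}(I)}$. Since $r$ is decreasing, 6-Lipschitz and at most 6,
$$0\le h_I\le6\kappa\ell_{j-1}=6\kappa_0w_j.\tag{10}$$

*Step 2: the population.* For every $I$ at level $j\ge1$, add to the joint density of $(A,\lambda)$ the function
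$$-\frac{e^{-4}h_I}{w_j}\,\chi(\lambda)\,\rho_{w_j}'\Big(\frac{a-\lambda c_I-4}{w_j}\Big).\tag{11}$$
It has integral zero and vanishes unless $a\in[3,7]$, where the base density is at least $e^{-9}$.

Centers at level $j$ are at least $Qw_j>2w_j$ apart, and $\lambda\ge1$. So the functions (11) of one level have disjoint supports. By (10), their sum over all levels is $O(\kappa_0)$. Fix $\kappa_0$ so that this sum is at most $e^{-9}/2$ in absolute value. The result is a probability density that is everywhere at least half the base density. This is our population, with $v=e^{A-14}$.

*Step 3: revenue on a leaf.* Integrating (11) over $a\ge x+\lambda s$ shows that it changes $\Pr[X\ge x]$ by
$$e^{-4}h_I\,\Psi_{w_j}\Big(\frac{s-c_I}{w_j},\frac{x-4}{w_j}\Big).$$
This vanishes for $x\notin[1,7]$.

Let $s$ lie in a leaf $I_M$, and let $I_j$ be its ancestor at level $j$. For $I=I_j$ we have $|s-c_I|/w_j\le1/(2Q)$. For every other $I$ at level $j$ we have $|s-c_I|/w_j\ge Q/2$. There are at most $2B^M$ nodes, and $B^MQ^{-K}=O(\kappa\ell_M/Q)$ by the choice of $K$. Lemma 4.3 and (10) therefore give, for $x\in[1,7]$,
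$$\Pr[X\ge x]=r(s)e^{-x}+e^{-4}\sum_{j=1}^Mh_{I_j}\,\rho_{w_j}\Big(\frac{x-4}{w_j}\Big)+O(\kappa\ell_M/Q).\tag{12}$$
The same estimate holds after differentiating in $x$. Note that the middle term does not depend on the position of $s$ within the leaf.

The heights $h_{I_j}$ are nonnegative and sum to $\kappa r(c_{I_M})$. By (9) and (12), the best revenue among log-prices $x\le7$ is
$$r(s)+\kappa r(c_{I_M})+O(\kappa\ell_M/Q).$$
The best revenue among log-prices $x>7$ is $r(s)+\kappa r(s)$.

Recall that $-r'\ge e^{-2}$. So for large $Q$, every $x\le7$ loses $\Omega(\kappa\ell_M)$ at the left endpoint of the leaf. Every $x>7$ loses $\Omega(\kappa\ell_M)$ at the right endpoint.

*Step 4: the endpoints look alike.* Compare the densities of $X$ at the two endpoints of a leaf. On $(1,7)$ they are bounded below, and they differ by $O(\ell_M)$ by the differentiated form of (12). Outside $[1,7]$ they equal the base densities. Hence $H^2=O(\ell_M^2)$.

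*Step 5: the quality sequence.* Visit the $B^M$ leaves from left to right. In each leaf, choose an endpoint by an independent fair coin, and keep the wear there for $N=\lfloor\epsilon_0\ell_M^{-2}\rfloor$ slots. Here $\epsilon_0\le1$ is a small constant. This uses at most $Q^{3M^2+4M}\le T$ slots. Set the wear to 1 in any remaining slots, whose regret is nonnegative.

Bids from earlier leaves are independent of the current coin. By Step 4 and the testing bound, in each of the $B^MN$ slots the seller's log-price is on the wrong side of 7 with probability at least $\frac14$. The expected regret is therefore
$$\Omega(B^MN\kappa\ell_M)=\Omega\big(Q^{2M^2+M-1}\big)=\Omega\Big(T^{\frac{2M^2+M-1}{3M^2+4M}}\Big).$$
Some outcome of the coins attains this bound. The exponent tends to $2/3$ as $M$ grows, which proves the theorem. □

## 5 Related Works

Bar-Yossef *et al.* [2002] and Blum *et al.* [2004] studied online auctions for digital goods against a fixed price. Kleinberg and Leighton [2003] treated posted prices, and Dai *et al.* [2026] showed that small menus recover square-root regret against a fixed price. Our valuation model comes from [Mao *et al.*, 2018]. Romano *et al.* [2021] obtained competitive ratios for selling a single unit under a common discount.

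Among works on changing markets, Paes Leme *et al.* [2021] and Feng and Rezaeimoghadam [2026] track a slowly moving valuation. Our bids are independent draws, so their total variation is typically linear in $T$. Besbes *et al.* [2014] obtained the exponent $2/3$ for bandits with a variation budget, and Jiang and Zhao [2026] adapt to abrupt and gradual change in contextual pricing. The exponent $(k+1)/(2k+1)$ is known from smooth non-stationary bandits [Jia *et al.*, 2023; Suk, 2024]. Those results assume that expected rewards are smooth in time, which fails here even under exponential discounting.

Lykouris *et al.* [2025] study pricing for heterogeneous linear buyers. They obtain square-root regret for finitely many types, or when each buyer's entire type is revealed. We allow infinitely many types and see one value per buyer. Populations with private rates are random coefficient models, whose estimation has been studied through the Radon transform [Hoderlein *et al.*, 2010]. Our mechanism does not estimate the population.

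Several of our tools have earlier sources. Section 3.1 adapts [Han *et al.*, 2020], which builds on algorithmic chaining [Cesa-Bianchi *et al.*, 2017]. The layers in Section 3.2 follow the disjoint-subsequence argument of Russo and Van Roy [2013]. Running the optimal auction of a dominated estimate follows Guo *et al.* [2019]. Theorem 4.1 uses the standard bump construction of nonparametric statistics. The nested intervals in Theorem 4.2 resemble the construction of Whitney [1935].

## 6 Conclusion

In this paper, we have determined the minimax regret exponents of online auctions with time discounting valuations and observed bids. Private analytic discounting alone costs only logarithmic factors, and so does hidden quality alone. Together they raise the exponent from $1/2$ to $2/3$, the same as for arbitrary decay.

Two questions remain open. One is whether the $T^{o(1)}$ gap in Theorem 4.2 can be made polylogarithmic. The other is whether that theorem survives when rates are independent of original valuations, since our construction correlates them.
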